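# Dominant-Strategy Approximations in Combinatorial Exchanges with Symmetric Traders

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider exchanges in which agents with independent, monotone subadditive valuations own disjoint bundles of goods. A *twin* of an owner is an agent who owns nothing and whose valuation has the same distribution as hers. When each owner has $r$ twins of her own, we give a mechanism that is dominant-strategy truthful, ex post individually rational, has no deficit in expectation, and obtains a $1/2-O(r^{-1/4})$ fraction of the first-best gains from trade. If the valuations are XOS, or there is only one owner, the fraction is $1-O(r^{-1/5})$. These bounds do not depend on the number of goods or owners, and an agent's values for different bundles may be arbitrarily correlated.

The limit $1/2$ is optimal for subadditive valuations, even among Bayesian mechanisms. If complements are allowed, no constant is achievable for any $r$. For subadditive valuations and Bayesian incentives, two twins per owner already give a constant fraction.

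## 1 Introduction

In a combinatorial exchange, agents own bundles of indivisible goods and have private values for every bundle. We evaluate a mechanism by its *gains from trade*, the expected increase in welfare over the initial allocation. The benchmark is the *first best*, which always reallocates efficiently. Myerson and Satterthwaite [18] showed that the first best is in general out of reach without a subsidy, even with one good and two agents.

Kang, Pernice and Vondrák [13] argue that symmetry between the agents is what makes dominant-strategy trade effective. With one good and two identically distributed values, a fixed price recovers half of the first-best gains. With arbitrary distributions, fixed prices recover no constant fraction. The arguments behind this contrast use the order of values on a line. We ask what symmetry is worth in a market with any number of goods and agents.

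We need only a weak form of symmetry. A *twin* of an owner is an agent with the same valuation distribution and no endowment. If all agents are identically distributed and a $1/(r+1)$ share of them own something, each owner has $r$ twins. Our model also allows different owners to have different distributions, and allows additional buyers of any distribution.

One might expect twins to help by competing, but they need not compete at all. Suppose one agent owns very many goods and every agent has value 1 for every nonempty bundle. Then the VCG mechanism charges the buyers nothing, and its deficit equals the entire gains from trade, however many twins there are. The usual large-market arguments do not apply either, since every good may be unique.

### 1.1 Prior Work

For one good and identical distributions, half of the first-best gains is obtained by posting the median (McAfee [17]), the mean (see [13]), or a sample (Babaioff, Goldner and Gonczarowski [1]). Cai and Wu [7] study order statistics of several samples as prices. Our offer to an owner is a price of this kind.

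For arbitrary distributions, Deng, Mao, Sivan and Wang [9] proved that a Bayesian mechanism obtains a constant fraction. The optimal constant is $1/2$, both in bilateral trade [14] and in matching markets [2]. Cai, Goldner, Ma and Zhao [6] gave the first guarantees with multi-dimensional types, for one constrained-additive buyer with independent item values. The strongest multi-dimensional result we know is due to Bergemann, Cai, Wang, Wu and Xu [3]. They obtain $1/2$ with Bayesian incentives for additive values and costs under downward-closed constraints, with correlated coordinates and no symmetry assumption. We assume twins, and in return obtain dominant strategies, non-additive owners, and a ratio that tends to 1 for XOS valuations. Theorem 9 shows that subadditive exchanges admit no constant guarantee without some additional assumption.

Convergence to efficiency is known for identical units [16, 19], and for several kinds of goods when many units of each kind are traded [20]. For identical units, [1] also shows that recruiting buyers who are distributed like the sellers can replace knowledge of the prior.

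The closest mechanisms to ours were designed for welfare. Blumrosen and Dobzinski [4] buy entire endowments at median prices and auction them, which gives a logarithmic welfare approximation in subadditive exchanges. Colini-Baldeschi et al. [8] and Dütting et al. [10] obtain constant welfare approximations in two-sided combinatorial markets. We borrow three ideas from these papers: purchasing whole endowments, making each seller available with a known probability, and running VCG against reserve values. A welfare approximation gives no guarantee on gains from trade, because the endowments can be worth far more than the gains.

### 1.2 Our Results

All of our mechanisms have no deficit in expectation.

1. With subadditive valuations and $r$ twins per owner, a dominant-strategy, ex post individually rational mechanism obtains $1/2-O(r^{-1/4})$ of the first-best gains. It obtains $1-O(r^{-1/5})$ if the valuations are XOS or there is one owner (Theorem 3). It uses only the owners' distributions.
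2. No Bayesian mechanism guarantees more than $r/(2r+1)$ for subadditive valuations, or any constant for general monotone valuations (Theorem 9). Hence the optimal ratios tend to exactly $1$, $1/2$ and $0$ for the three classes, and dominant strategies cost nothing in the limit.
3. With subadditive valuations and Bayesian incentives, two twins per owner give $1/42$. For identically distributed subadditive agents, at least two of whom own nothing, a constant guarantee holds if and only if the share of owners is bounded away from 1 (Theorems 9 and 11).

| Valuations | Market | Incentives | Guarantee | Upper bound |
|---|---|---|---|---|
| XOS | $r$ twins | dominant | $1-O(r^{-1/5})$ | $1$ |
| Subadditive | one owner, $r$ twins | dominant | $1-O(r^{-1/5})$ | $1$ |
| Subadditive | $r$ twins | dominant | $1/2-O(r^{-1/4})$ | $r/(2r+1)$ |
| Subadditive | 2 twins | Bayesian | $1/42$ | $2/5$ |
| Subadditive | i.i.d., owner share $\kappa$, two or more non-owners | Bayesian | $(1-\kappa)^2/212$ | $(1-\kappa)/(2-\kappa)$ |
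| Monotone | $r$ twins | Bayesian | none | $0$ |

*Table 1: Worst-case fractions of the first-best gains from trade. The upper bounds hold for all Bayesian mechanisms.*

## 2 Model

**Combinatorial Exchange.** There is a set $\mathcal A$ of $n$ agents and a finite set $M$ of goods, partitioned into endowments $\omega_i$. Agents with $\omega_i\neq\emptyset$ are *owners*. There are $k\ge1$ of them, and sums over $j$ range over owners.

Agent $i$ has a private monotone valuation $v_i:2^M\to\mathbb R_+$ with $v_i(\emptyset)=0$. It is drawn from a distribution $F_i$ with $\mathbb E[v_i(M)]<\infty$, independently across agents. A valuation is *subadditive* if $v(T\cup T')\le v(T)+v(T')$ for all $T,T'$. It is *XOS* if it is a maximum of nonnegative additive functions. XOS valuations are subadditive, and they include all monotone submodular valuations.

We say that *every owner has $r$ twins* if we can assign to each owner $j$ a set of $r$ non-owners with distribution $F_j$, these sets being disjoint. The market is *symmetric* if all $F_i$ are equal. We write $\kappa=k/n$.

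**Mechanisms.** A mechanism maps reports, possibly at random, to disjoint bundles and integrable payments. An agent's *gain* is her value for her final bundle, less her value for her endowment, less her payment. Agents are risk neutral.

A mechanism is dominant-strategy incentive compatible (DSIC) if truthful reporting maximizes each agent's gain for all reports of the others and all coin tosses. It is ex post individually rational (IR) if a truthful agent's gain is always nonnegative. Bayesian incentive compatibility (BIC) and interim IR require the same properties in expectation over the coins and the other agents' truthful reports.

The *profit* of a mechanism is the expected sum of the payments. We call a mechanism *feasible* if it is BIC, interim IR, and has nonnegative profit. The payments of a feasible mechanism can be changed so that they always sum to zero, while keeping BIC and interim IR [5].

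**Gains From Trade and Welfare.** The first-best benchmarks are
$$
\mathsf{OPT\text{-}W}=\mathbb E\Big[\max_{(T_i)\text{ disjoint}}\sum_i v_i(T_i)\Big],\qquad
\mathsf{OPT\text{-}GFT}=\mathsf{OPT\text{-}W}-\sum_j\mathbb E[v_j(\omega_j)].
$$
We write $\mathsf{GFT}$ for a mechanism's expected welfare minus $\sum_j\mathbb E[v_j(\omega_j)]$. It equals the profit plus the sum of the agents' expected gains.

We use two elementary facts, both derived in the appendix. The first is standard (see, e.g., [11]). For a set $R$ of owners, let $\omega_R=\bigcup_{j\in R}\omega_j$.

**Lemma 1.** *Let $R$ contain each owner independently with probability $q$. Then $\mathbb E[v(T\cap\omega_R)]\ge q\,v(T)$ for all $T$ in each of these cases: $v$ is subadditive and $q=1/2$; $v$ is XOS; there is only one owner.*

The second fact evaluates the profit of a VCG auction among randomly invited bidders. Let $f$ be a real function on the subsets of a finite set $B$. Let $B_t$ contain each element of $B$ independently with probability $t$, and put $\bar f(t)=\mathbb E[f(B_t)]$. For an integer $u\ge2$, let $\tau=1-1/u$. A *$u$-invitation* is the random set $I=B_t$, where $t$ has density $(u-1)/t^2$ on $[\tau,1]$.

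**Lemma 2.** *For a $u$-invitation $I$,*
$$
\mathbb E\Big[f(I)-\sum_{i\in I}\big(f(I)-f(I\setminus i)\big)\Big]=u\bar f(\tau)-(u-1)\bar f(1).
$$

## 3 Main Results

Section 3.1 gives the dominant-strategy mechanism. Section 3.2 shows that its limiting ratios are optimal. Section 3.3 treats markets with few twins.

### 3.1 Dominant-Strategy Approximation with Many Twins

**Theorem 3.** *Let $u\ge2$ be an integer. Suppose that all valuations are subadditive and every owner has $r$ twins. There is a DSIC, ex post IR mechanism with nonnegative profit and the following guarantee.*

*(i) If $r\ge 9u^4$, then*
$$\mathsf{GFT}\ge\frac{(u-1)^2}{2u(u+1)}\,\mathsf{OPT\text{-}GFT}\ge\Big(\frac12-\frac{3}{2u}\Big)\mathsf{OPT\text{-}GFT}.$$

*(ii) If $r\ge5u^5$, and either all valuations are XOS or there is one owner, then*
$$\mathsf{GFT}\ge\Big(1-\frac4u\Big)\mathsf{OPT\text{-}GFT}.$$

The mechanism acts as a dealer. It buys whole endowments, auctions the goods, and resells what is left to twins who have been held in reserve. The leftover goods are resold in at most $s$ lots.

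The difficulty is the budget. Even a tiny deficit cannot simply be charged to the buyers, because heavy-tailed values can produce large gains and almost no revenue. We will show that the auction's deficit is at most $u$ times the value of one additional resale lot. The values of successive lots telescope, and their sum is at most the profit from reselling everything. A random choice of $s$ therefore makes the deficit a small fraction of a profit that the dealer can actually collect.

**The mechanism.** Fix an integer $N>u+2$, and put
$$q=1-\frac{u+2}{N},\qquad L=(u^2+4)N.$$
Assume that
$$r+1\ge u(L+2).\tag{1}$$
For each owner, set aside $u^2+4$ disjoint *pools* of $N$ twins, and one spare twin. Let $B$ be the set of all remaining non-owners.

Consider $N$ independent valuations from $F_j$. For $T\subseteq\omega_j$, define
$$
\varphi_j(T)=\mathbb E[\text{second-highest value for }T],\qquad
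P_j=\mathbb E[(u+2)\text{-th highest value for }\omega_j].
$$
Let $\varphi_j^s(T)$ be the maximum of $\sum_{a=1}^s\varphi_j(T_a)$ over partitions of $T$ into $s$ possibly empty lots. This is nondecreasing in $s$, and for disjoint $T,T'$,
$$\varphi_j^{s+1}(T\cup T')\ge\varphi_j^s(T)+\varphi_j(T').\tag{2}$$

For a set $R$ of owners and a set $I$ of agents, define
$$
\Phi_s(I)=\max\Big\{\sum_{i\in I}v_i(T_i)+\sum_{j\in R}\big(\varphi_j^s(Z_j)-P_j\big)\Big\}.\tag{3}
$$
The maximum is over disjoint bundles $T_i\subseteq\omega_R$, and $Z_j=\omega_j\setminus\bigcup_iT_i$ is the leftover of owner $j$. The mechanism has four steps.

1. **Draw.** With probability $1/(u+1)$, *liquidate*: set $I=\emptyset$ and $s=u^2+4$. Otherwise, let $I\subseteq B$ be a $u$-invitation, and independently draw $s$ uniformly from $\{3,\dots,u^2+2\}$.
2. **Purchase.** For each owner $j$, draw $N-1$ independent samples of $v_j(\omega_j)$, and offer the $(u+2)$-th highest as a price for all of $\omega_j$. She sells if her reported value ranks below the offer. Ties among the samples and her report are broken by independent uniform labels. Let $R$ be the set of owners who sell. Owners take no further part.
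3. **Auction.** Choose a maximizer in (3). Bidder $i\in I$ receives $T_i$ and pays $v_i(T_i)-\big(\Phi_s(I)-\Phi_s(I\setminus i)\big)$.
4. **Resale.** For each $j\in R$, divide $Z_j$ into $s$ lots attaining $\varphi_j^s(Z_j)$. Sell each lot by a second-price auction to a separate pool of $j$'s twins.

An owner faces a price that does not depend on her report. A member of $I$ faces a VCG auction in which the terms $\varphi_j^s$ are fixed reserve values. A member of a pool faces a second-price auction for a lot that she cannot influence. No agent has two roles, so the mechanism is DSIC and ex post IR.

**Analysis.** We begin with the purchase.

**Lemma 4.** *Owners sell independently, each with probability $q$. Conditional on selling, owner $j$ receives $P_j$ in expectation. Her conditional expected value $\mu_j$ for $\omega_j$ satisfies $\mu_j\le P_j$ and $\mu_j\le\mathbb E[v_j(\omega_j)]$.*

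*Proof.* The owner's value and the samples are $N$ independent draws from one distribution. Her rank among them is therefore uniform and independent of the sorted values. She sells exactly when her rank from the top exceeds $u+2$. In that case the offer is the $(u+2)$-th highest of all $N$ values. Finally, $\mu_j$ is the average of the expected order statistics of ranks $u+3,\dots,N$. ∎

The next lemma says that resale in a few pieces recovers the purchase price, no matter how the endowment is cut.

**Lemma 5.** *If $T_1,\dots,T_\ell$ partition $\omega_j$ and $\ell\le u+1$, then $\sum_a\varphi_j(T_a)\ge P_j$.*

*Proof.* Fix the $N$ valuations, and for each part mark one valuation that is highest on it. Among the $u+2$ valuations that are highest on $\omega_j$, some $v$ is unmarked. For each $a$, the value $v(T_a)$ is at most the second-highest value for $T_a$. By subadditivity, $\sum_a v(T_a)\ge v(\omega_j)$, which is at least the $(u+2)$-th highest value for $\omega_j$. Take expectations. ∎

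For any $I\subseteq\mathcal A$, let $V_s(I)=\mathbb E[\Phi_s(I)]$, where $R$ contains each owner independently with probability $q$, independently of the valuations of $I$. For $I\subseteq B$ this is the distribution that arises in the mechanism. When $I$ contains owners, it is only a device for the analysis.

The function $V_s(I)$ is nondecreasing in both $s$ and $I$. It depends on $I$ only through the distributions of its members. By Lemma 5, $V_s(\emptyset)\ge0$.

Fix the outcome $(s,I)$ of Step 1. The pools' valuations are independent of the lots, so resale of $Z_j$ has expected revenue $\varphi_j^s(Z_j)$. The winners' values are at least this revenue. Together with Lemma 4, this gives
$$
\text{profit}=V_s(I)-\sum_{i\in I}\big(V_s(I)-V_s(I\setminus i)\big),\tag{4}
$$
$$
\mathsf{GFT}\ge V_s(I)+q\sum_j(P_j-\mu_j).\tag{5}
$$

The following inequality controls both quantities. It says that removing a $1/u$ share of the bidders costs only a $1/u$ share of the surplus, provided that we allow one more lot.

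**Lemma 6.** *For every partition $I_1,\dots,I_u$ of a set $I\subseteq\mathcal A$ and every $s\ge1$,*
$$\sum_{a=1}^uV_{s+1}(I\setminus I_a)\ge(u-1)V_s(I).$$

*Proof.* Fix $R$ and the valuations. Take a maximizer $(T_i)$ for $\Phi_s(I)$, with leftovers $Z_j$. Let $X_{j,a}$ be the set of goods of $\omega_j$ that go to members of $I_a$.

To bound $\Phi_{s+1}(I\setminus I_a)$ from below, let the bidders outside $I_a$ keep their bundles, and resell each $X_{j,a}$ as one new lot. By (2),
$$
\Phi_{s+1}(I\setminus I_a)\ge\sum_{i\in I\setminus I_a}v_i(T_i)+\sum_{j\in R}\big(\varphi_j^s(Z_j)+\varphi_j(X_{j,a})-P_j\big).
$$
Summing over $a$ gives
$$
\sum_a\Phi_{s+1}(I\setminus I_a)\ge(u-1)\Phi_s(I)+\sum_{j\in R}\Big(\varphi_j^s(Z_j)+\sum_a\varphi_j(X_{j,a})-P_j\Big).
$$
The sets $Z_j,X_{j,1},\dots,X_{j,u}$ partition $\omega_j$, and $\varphi_j^s\ge\varphi_j$. By Lemma 5, every term of the last sum is nonnegative. Take expectations. ∎

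Write $\bar V_s(t)=\mathbb E[V_s(B_t)]$. Assign each member of $B$ independently to a uniformly random one of $u$ groups. The complement of each group is distributed as $B_\tau$, so Lemma 6 gives
$$u\,\bar V_{s+1}(\tau)\ge(u-1)\,\bar V_s(1).\tag{6}$$

**Proposition 7.** *The mechanism has nonnegative profit.*

*Proof.* By (4), liquidation has profit
$$\Pi:=V_{u^2+4}(\emptyset)=q\sum_j\big(\varphi_j^{u^2+4}(\omega_j)-P_j\big).$$
Now condition on not liquidating, and on $s$. By (4), Lemma 2 and (6), the profit is
$$
u\bar V_s(\tau)-(u-1)\bar V_s(1)\ \ge\ -u\big(\bar V_{s+1}(\tau)-\bar V_s(\tau)\big).
$$
The right side telescopes. Averaging over the $u^2$ values of $s$, the profit is at least
$$-\frac1u\big(\bar V_{u^2+3}(\tau)-\bar V_3(\tau)\big).$$

For any $T\subseteq\omega_j$, Lemma 5 gives $\varphi_j^3(T)\ge\varphi_j(T)\ge P_j-\varphi_j(\omega_j\setminus T)$. Hence, by (2),
$$
\varphi_j^{u^2+3}(T)-\varphi_j^3(T)\le\varphi_j^{u^2+3}(T)+\varphi_j(\omega_j\setminus T)-P_j\le\varphi_j^{u^2+4}(\omega_j)-P_j .
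$$
This bound holds for every possible leftover $T$, so $\bar V_{u^2+3}(\tau)-\bar V_3(\tau)\le\Pi$. The overall profit is therefore at least
$$\frac1{u+1}\,\Pi-\frac u{u+1}\cdot\frac\Pi u=0.\qquad∎$$

**Proposition 8.** *If one of the cases of Lemma 1 applies to all valuations, then*
$$\mathsf{GFT}\ge q\,\frac{(u-1)^2}{u(u+1)}\,\mathsf{OPT\text{-}GFT}.$$

*Proof.* We first compare $B$ with the whole population. Call an owner together with her $r$ twins a *family*. The set $B$ omits exactly $L+2$ members of each family, and nobody else.

By (1), we can partition $\mathcal A$ into $u$ groups $I_1,\dots,I_u$, each containing at least $L+2$ members of every family. Members of a family are identically distributed, so $V_2(\mathcal A\setminus I_a)\le V_2(B)$ for every $a$. Lemma 6 now gives $V_2(B)\ge\tau V_1(\mathcal A)$. Combining this with (6), we get $\bar V_3(\tau)\ge\tau^2V_1(\mathcal A)$.

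Next, let $(T_i^*)$ be a first-best allocation. Using the bundles $T_i^*\cap\omega_R$ in (3) and applying Lemma 1, we obtain
$$V_1(\mathcal A)\ge q\Big(\mathsf{OPT\text{-}W}-\sum_jP_j\Big).$$

When the mechanism does not liquidate, $s\ge3$ and $t\ge\tau$. By (5) and monotonicity, its gains in this case are at least
$$
\tau^2q\Big(\mathsf{OPT\text{-}W}-\sum_jP_j\Big)+q\sum_j(P_j-\mu_j)
\ \ge\ \tau^2q\Big(\mathsf{OPT\text{-}W}-\sum_j\mu_j\Big)
\ \ge\ \tau^2q\cdot\mathsf{OPT\text{-}GFT}.
$$
The two inequalities use the two bounds on $\mu_j$ in Lemma 4. This case has probability $u/(u+1)$, and liquidation has nonnegative gains by (5). ∎

*Proof of Theorem 3.* For (i), take $N=2(u+2)$. Then $q=1/2$ and $L\le8u^3$, so (1) holds.

For (ii), take $N=u(u+2)$. Then $q=1-1/u$ and $L\le4u^4$, so (1) holds again.

Apply Propositions 7 and 8, noting that $(u-1)^2\ge(u-3)(u+1)$ and $(u-1)^3\ge u(u-4)(u+1)$. ∎

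The mechanism uses samples of the value of each endowment and one number $\varphi_j(T)$ for each bundle $T\subseteq\omega_j$. It needs no knowledge of the non-owners who are not twins.

The budget can also be balanced exactly without giving up dominant strategies. Let one spare twin receive the sum of all payments, whether positive or negative. Her report is never used, and her expected receipt is the profit. The resulting mechanism is DSIC and its payments always sum to zero. It is interim IR for this one agent and ex post IR for all others.

### 3.2 Best-Possible Approximations

The factor $1/2$ in Theorem 3(i) arises because Lemma 1 needs $q=1/2$ for subadditive valuations. We show that the loss is unavoidable. The obstruction is holdout by many small owners, in the spirit of Mailath and Postlewaite [15].

**Theorem 9.** *Let $\kappa\in(0,1]$ be rational and let $\varepsilon>0$. There are arbitrarily large symmetric markets with owner share $\kappa$ and $\mathsf{OPT\text{-}GFT}>0$ of each of the following kinds.*

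*(i) The valuations are subadditive, and every feasible mechanism has $\mathsf{GFT}\le\big(\frac{1-\kappa}{2-\kappa}+\varepsilon\big)\mathsf{OPT\text{-}GFT}$.*

*(ii) The valuations are monotone, and every feasible mechanism has $\mathsf{GFT}\le\varepsilon\cdot\mathsf{OPT\text{-}GFT}$.*

*Proof.* Put $\lambda=1$ for (i) and $\lambda=0$ for (ii). Fix $\gamma\in(0,1)$, and let $k\to\infty$ with $n=k/\kappa$. Each owner holds one good. Let $\beta=k^{-3/4}$ and $H=k^{1/2}$. Each agent independently has one of three types.

- With probability $\gamma/n$ she is a *collector*. She values $M$ at $(1+\lambda)H$ and every other nonempty bundle at $\lambda H$.
- With probability $\beta$ she is *attached*. She values every nonempty bundle at 1.
- Otherwise she is *idle* and values everything at 0. For large $k$, this has probability at least $1/2$.

These valuations are monotone, and they are subadditive when $\lambda=1$.

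Fix a feasible mechanism, and let $E$ be the event that a collector ends up with all the goods. A collector who is an owner starts with value $\lambda H$. Therefore
$$
\mathsf{GFT}\le H\,\mathbb P[E]+\lambda\gamma(1-\kappa)H+n\beta\le2\gamma H+n\beta,\tag{7}
$$
where the second inequality uses $\mathbb P[E]\le\gamma$.

Let $y_j$ be the probability that owner $j$ ends up with nothing, given that she is attached. By interim IR, her expected receipt in this case is at least $y_j$. An idle owner can report that she is attached and collect the same amount, so her expected gain is at least $y_j$. All interim gains and the profit are nonnegative. Hence $\frac12\sum_jy_j\le\mathsf{GFT}$.

On the event $E$, either some attached owner ends up with nothing, or there is a collector and no owner is attached. Thus
$$
\mathbb P[E]\le\beta\sum_jy_j+\gamma(1-\beta)^{k-1}\le2\beta(2\gamma H+n\beta)+\gamma(1-\beta)^{k-1}.
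$$
The right side tends to 0, and so does $n\beta/H$. By (7), $\mathsf{GFT}/H\le\lambda\gamma(1-\kappa)+o(1)$, uniformly over feasible mechanisms.

To bound the first best from below, give everything to the collector when there is exactly one, and do nothing otherwise. A given agent is the only collector with probability at least $(1-\gamma)\gamma/n$. The attached owners lose at most $k\beta=o(H)$ in expectation. Hence
$$\mathsf{OPT\text{-}GFT}/H\ge\gamma(1-\gamma)\big(1+\lambda(1-\kappa)\big)-o(1).$$
The ratio is therefore at most
$$\frac{\lambda(1-\kappa)}{(1-\gamma)\big(1+\lambda(1-\kappa)\big)}+o(1).$$
Choose $\gamma$ small and then $k$ large. ∎

With $\kappa=1/(r+1)$, every owner has $r$ twins, and the bound in (i) becomes $r/(2r+1)$. Combining this with Theorem 3 determines the limits.

**Corollary 10.** *Consider the largest fraction of $\mathsf{OPT\text{-}GFT}$ that feasible mechanisms guarantee in all markets where every owner has $r$ twins. As $r\to\infty$, it tends to $1$ for XOS valuations and to $1/2$ for subadditive valuations. For monotone valuations it equals $0$ for every $r$. The same statements hold if the mechanisms must also be DSIC and ex post IR.*

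### 3.3 Bayesian Approximations with Few Twins

Taking $u=2$ in Theorem 3(i) gives the ratio $1/12$ with 144 twins per owner. Under Bayesian incentives, far fewer twins are enough for a constant.

**Theorem 11.** *Suppose that all valuations are subadditive.*

*(i) If every owner has two twins, some feasible mechanism has $\mathsf{GFT}\ge\frac1{42}\,\mathsf{OPT\text{-}GFT}$.*

*(ii) If the market is symmetric and has at least two non-owners, some feasible mechanism has $\mathsf{GFT}\ge\frac{(1-\kappa)^2}{212}\,\mathsf{OPT\text{-}GFT}$.*

The proof is in the appendix. It extends McAfee's median price [17] by pricing every bundle at its median value. The first best then splits into a buyers' surplus and an owners' surplus at these prices.

An auction for the buyers' surplus can run a deficit when two bundles cost more separately than together. In that case there is an arbitrage: buy the union from the owner and sell the two parts to two twins. The arbitrage pays for the deficit.

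## 4 Concluding Remarks

The effectiveness of symmetry observed in [13] extends to any number of goods. Once each owner has enough twins, dominant strategies recover almost all of the gains from trade in XOS markets and almost half in subadditive markets. The number of twins needed depends only on the desired accuracy.

Several questions remain open. We obtain either ex post individual rationality for all agents or ex post budget balance, but not both together. Our convergence rates are probably not tight: for subadditive valuations, the distance from $1/2$ lies between orders $r^{-1}$ and $r^{-1/4}$. We do not know whether one or two twins suffice for a constant under dominant strategies. Finally, our mechanisms solve exact optimization problems over bundles, and we make no claim about running time.

## A Omitted Proofs

**Proof of Lemma 1.** If $q=1/2$, then $R$ and its complement have the same distribution. Subadditivity gives $v(T\cap\omega_R)+v(T\setminus\omega_R)\ge v(T)$, and the claim follows.

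If $v$ is XOS, choose an additive $a\le v$ with $a(T)=v(T)$. Then $\mathbb E[v(T\cap\omega_R)]\ge\mathbb E[a(T\cap\omega_R)]=q\,v(T)$.

If there is one owner, $\omega_R=M$ with probability $q$. ∎

**Proof of Lemma 2.** Differentiating the polynomial $\bar f$ gives Russo's formula [12],
$$\bar f'(t)=\sum_{i\in B}\mathbb E\big[f(B_t\cup i)-f(B_t\setminus i)\big].$$
The $i$-th difference is independent of the event $i\in B_t$. Hence
$$t\bar f'(t)=\mathbb E\sum_{i\in B_t}\big(f(B_t)-f(B_t\setminus i)\big).$$
The expectation in the lemma therefore equals
$$
(u-1)\int_\tau^1\frac{\bar f(t)-t\bar f'(t)}{t^2}\,dt=(u-1)\Big(\frac{\bar f(\tau)}\tau-\bar f(1)\Big)=u\bar f(\tau)-(u-1)\bar f(1).\qquad∎
$$

**Proof of Theorem 11.** In this proof, $B$ denotes the set of all non-owners. Let $h$ and $d$ be integers with the following two properties.

- $\mathcal A$ can be partitioned into $h$ groups, each of which maps injectively into $B$ in a way that preserves distributions.
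- The owners can be partitioned into $d$ possibly empty blocks, so that within each block the owners can be assigned disjoint pairs of twins.

We construct a feasible mechanism with
$$\mathsf{GFT}\ge\frac{\mathsf{OPT\text{-}GFT}}{4h+16hd+2d}.\tag{8}$$

This implies both parts. In case (i), take $h=2$, with the owners and the non-owners as the groups, and $d=1$. The denominator is 42. In case (ii), let $b=n-k\ge2$ and $h=\lceil n/b\rceil$, so that $2\le h\le2/(1-\kappa)$. A block can hold $\lfloor b/2\rfloor\ge b/3$ owners, so $d=3h$ works. The denominator is $48h^2+10h\le53h^2\le212/(1-\kappa)^2$.

*Prices.* For $S\subseteq\omega_j$, let $m_j(S)$ be a median of $v_j(S)$. Owner $j$'s cost of giving up $S$ is
$$c_j(S)=v_j(\omega_j)-v_j(\omega_j\setminus S)\le v_j(S).$$
So she is willing to sell $S$ at $m_j(S)$ with probability at least $1/2$. A twin is willing to buy $S$ at that price with probability at least $1/2$.

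For $S\subseteq M$, let $m(S)=\sum_jm_j(S\cap\omega_j)$. Define
$$
\delta_j=\max_{S,S'\subseteq\omega_j\text{ disjoint}}\big(m_j(S)+m_j(S')-m_j(S\cup S')\big)\ge0,\qquad\delta=\sum_j\delta_j.
$$
Then $m(S)+m(S')\le m(S\cup S')+\delta$ for all disjoint $S,S'\subseteq M$.

*The benchmark.* Define the buyers' and owners' surpluses
$$
U(I)=\mathbb E\max_{(T_i)\text{ disjoint}}\Big(\sum_{i\in I}v_i(T_i)-m\Big(\bigcup_{i\in I}T_i\Big)\Big),\qquad
Y=\sum_j\mathbb E\max_{S\subseteq\omega_j}\big(m_j(S)-c_j(S)\big).
$$
The function $U$ is monotone. Splitting a maximizer shows that $U(I\cup I')\le U(I)+U(I')+\delta$ for disjoint $I,I'$.

Let $(T_i^*)$ be a first-best allocation of all the goods. Put $T_i=T_i^*\setminus\omega_i$ and $S_i=\omega_i\setminus T_i^*$, so that $\bigcup_iT_i=\bigcup_iS_i$. Subadditivity gives
$$v_i(T_i^*)-v_i(\omega_i)\le v_i(T_i)-c_i(S_i),$$
where $c_i=0$ for non-owners. Sum over $i$, and add and subtract $m(\bigcup_iT_i)$. This gives
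$$
\mathsf{OPT\text{-}GFT}\le U(\mathcal A)+Y\le hU(B)+(h-1)\delta+Y.\tag{9}
$$

*Mechanism I: the buyers choose.* Let $\tilde v_i(T)=\mathbb E[v_i(T\cap\omega_R)]$, where $R$ is a uniformly random set of owners. By Lemma 1, $\tilde v_i\ge v_i/2$.

Let $I\subseteq B$ be a 2-invitation. Choose disjoint bundles $(T_i)_{i\in I}$ that maximize
$$\sum_{i\in I}\tilde v_i(T_i)-\tfrac12\,m\Big(\bigcup_{i\in I}T_i\Big),$$
and charge the VCG payments for this objective. Then offer each owner $j$ the price $m_j(S_j)$ for $S_j=\omega_j\cap\bigcup_iT_i$.

Given $S_j$, she accepts with some probability $\pi_j\ge1/2$. If she accepts, carry out the purchase with probability $1/(2\pi_j)$. Whatever the bidders report, the set $R$ of owners whose purchases are carried out is uniformly random. Bidder $i$ receives $T_i\cap\omega_R$, which is worth $\tilde v_i(T_i)$ to her in expectation. The mechanism is therefore BIC and interim IR.

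Let $f(I)$ be the expected maximum of the objective. Then $f$ is monotone and $f(B)\ge U(B)/2$. Also $f(I\cup I')\le f(I)+f(I')+\delta/2$ for disjoint $I,I'$. Splitting $B$ uniformly at random gives
$$2\bar f(1/2)\ge\bar f(1)-\delta/2.$$
By Lemma 2, the profit is $2\bar f(1/2)-\bar f(1)\ge-\delta/2$. An owner sells only when the price covers her cost, so
$$\mathsf{GFT}\ge\bar f(1/2)\ge\frac{U(B)-\delta}4.$$

*Mechanism II: arbitrage.* Pick a uniformly random block. For each owner $j$ in it, take $S,S'$ attaining $\delta_j$. Offer her $m_j(S\cup S')$ for $S\cup S'$. Offer $S$ to her first twin at $m_j(S)$, and $S'$ to her second twin at $m_j(S')$. Trade if all three accept, which happens with probability at least $1/8$.

This mechanism is DSIC and ex post IR. Its profit, and hence its $\mathsf{GFT}$, is at least $\delta/(8d)$.

*Mechanism III: the owners choose.* Pick a uniformly random block. Each owner $j$ in it offers one bundle $S\subseteq\omega_j$ to her first twin at the price $m_j(S)$. The mechanism chooses $S$ on her behalf to maximize her expected gain, which is then at least $\frac12\max_S\big(m_j(S)-c_j(S)\big)$.

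This mechanism is BIC and interim IR. It has zero profit and $\mathsf{GFT}\ge Y/(2d)$.

*The mixture.* Run the three mechanisms with probabilities proportional to $4h$, $16hd$ and $2d$. The weighted sum of their profits is at least $-2h\delta+2h\delta=0$, so the mixture is feasible. The weighted sum of their gains from trade is at least
$$h\big(U(B)-\delta\big)+2h\delta+Y,$$
which is at least $\mathsf{OPT\text{-}GFT}$ by (9). This proves (8). ∎
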